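\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oG}{\overline{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Large deviations of the $k$-th eigenvalue of Gaussian generalized sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute, on the exponential scale, the probability that the $k$-th largest eigenvalue of an $n\times n$ generalized sample covariance matrix exceeds a threshold $x$.
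The data are real or complex Gaussian, the two dimensions are proportional, and the weights may have both signs and any limiting distribution (with no atom at zero if $x=0$).
When $k/n$ tends to an interior point of the range allowed by the signs of the weights, we obtain both tails at speed $n^2$.
The rate is the least Dirichlet energy needed to move the mountain pass of an explicit harmonic function to the height $k/n$.
Suppose moreover that the weights are bounded, with no upper outlier, and that $x$ is a point to the right of the bulk at which the rate for the largest eigenvalue is finite.
Then the same formula gives the logarithm of the right tail with vanishing relative error down to $k=1$, where it becomes Maillard's formula.
\end{abstract}

\maketitle

Principal components analysis (PCA) keeps the directions in which the sample variance exceeds a threshold.
To judge their significance, one needs the probability that noise alone produces them, which is a large deviations problem in random matrix theory.
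For uncorrelated data the eigenvalues form a Coulomb gas.
The problem was then solved for one direction by Majumdar and Vergassola \cite{MV09}, and for a macroscopic number of directions by Majumdar and Vivo \cite{MV12}, following a similar computation for the Gaussian ensembles \cite{MNSV}.

Correlated data lead to the \emph{generalized sample covariance matrix}
\begin{equation}\label{eq:model}
H_n=\frac1m Z^\dagger\,\Gamma\, Z,\qquad \Gamma=\mathrm{Diag}(d_1,\dots,d_m).
\end{equation}
Here $Z$ is an $m\times n$ matrix of independent standard Gaussian variables, real ($\beta=1$) or complex ($\beta=2$), with $\bbE|Z_{ij}|^2=1$.
The weights $d_j$ are deterministic real numbers.
Throughout, $m/n\to\alpha\in(0,\infty)$ and $m^{-1}\sum_j\delta_{d_j}$ converges weakly to a probability measure $\rho$.
We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $H_n$, and $\sigma$ for their limiting distribution \cite{MP,SB}.

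Maillard \cite{Mai} found the right tail of $\lambda_1$ when $\rho$ has compact support and there are no outliers among the weights.
Let $d_{\max}$ and $s_{\max}$ be the right edges of $\rho$ and $\sigma$, and set
\[
K(\omega)=\frac1\omega+\alpha\int\frac{t\,\rho(\mathrm dt)}{\alpha-t\omega},\qquad \omega>0,\quad \omega d_{\max}<\alpha .
\]
Let $x>s_{\max}$, with $x<0$ if $d_{\max}\le0$. The set $\{K<x\}$ is then an interval $(G_\sigma(x),\oG_\sigma(x))$, whose left end is the Stieltjes transform of $\sigma$. Maillard's formula is
\begin{equation}\label{eq:maillard}
\bbP(\lambda_1>x)=e^{-nI(x)+o(n)},\qquad I(x)=\frac\beta2\int_{s_{\max}}^x[\oG_\sigma(u)-G_\sigma(u)]\,\mathrm du .
\end{equation}
Husson and McKenna \cite{HM} proved it, and extended it to sharp sub-Gaussian entries for positive weights.
Other extensions treat the largest eigenvalue of sums and products \cite{MePo} and of polynomials in Gaussian matrices \cite{GHR}.
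Spherical integrals of finite or sublinear rank \cite{GH,HK} give access to $o(n)$ eigenvalues of Wigner and Wishart matrices.

This letter extends eq.~\eqref{eq:maillard} from $\lambda_1$ to $\lambda_k$, with $k$ as large as a multiple of $n$.
We state the result, discuss it, and then derive it. The lemmas are proved in the supplementary material.

{\bf Large deviations -}
On the upper half-plane $\bbH$, consider the harmonic function
\begin{equation}\label{eq:hx}
h_x(z)=\frac1\pi\Big[\arg z-\alpha\int\arg(\alpha-tz)\,\rho(\mathrm dt)-x\im z\Big],
\end{equation}
with arguments in $(-\pi,\pi)$.
A \emph{crossing} is a path in $\bbH$ that starts at a point of $(-\infty,0)$ and ends at a point of $(0,\infty)$. If $x<0$, it may instead end with $\im z\to\infty$.
Define
\begin{equation}\label{eq:Phi}
\boxed{\ \Phi(\tau,x)=\frac{\beta\pi}{8}\,\inf\Big\{\int_\bbH|\nabla v|^2\ :\ h_x+v\ge\tau\ \text{ along some crossing}\Big\}\ }
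\end{equation}
where $v$ runs over Lipschitz functions with compact support in $\bbH$.

The signs of the weights limit the fraction of eigenvalues that can lie above $x$.
With $\alpha_+=\alpha\rho((0,\infty))$ and $\alpha_-=\alpha\rho((-\infty,0))$, the limits are
\[
\tau_-=\begin{cases}0,&x>0,\\ \max(0,1-\alpha_-),&x\le0,\end{cases}
\qquad
\tau_+=\begin{cases}\min(1,\alpha_+),&x\ge0,\\ 1,&x<0.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $x\in\bbR$, and assume $\rho(\{0\})=0$ if $x=0$.
The function $\Phi(\cdot,x)$ is finite, nondecreasing and convex on $(\tau_-,\tau_+)$.
If $k/n\to\tau\in(\tau_-,\tau_+)$, then
\[
\lim_{n\to\infty}\frac1{n^2}\ln\bbP(\lambda_k>x)=-\Phi(\tau,x).
\]
\end{theorem}

The weights need not be bounded here, and outliers are allowed.
Since $\lambda_k(H_n)=-\lambda_{n-k+1}(-H_n)$, the theorem also gives the left tail $\bbP(\lambda_k<x)$: one reflects $\rho$ and replaces $(\tau,x)$ by $(1-\tau,-x)$.

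Under the hypotheses of \cite{Mai}, the formula remains accurate for small $k$.

\begin{theorem}\label{thm:small}
Assume that the weights are uniformly bounded and that $\max_jd_j\to d_{\max}$.
Let $x>s_{\max}$, with $x<0$ if $d_{\max}\le0$. For $1\le k=o(n)$,
\begin{equation}\label{eq:sublinear}
\ln\bbP(\lambda_k>x)=-(1+o(1))\,kn\,I(x).
\end{equation}
Assume also $\rho(\{0\})=0$ if $x=0$. Then $\Phi(\tau,x)/\tau\to I(x)$ as $\tau\downarrow0$, and for every $\tau_0<\tau_+$,
\begin{equation}\label{eq:uniform}
\ln\bbP(\lambda_k>x)=-(1+o(1))\,n^2\,\Phi(k/n,x)\qquad\text{uniformly in }1\le k\le\tau_0n .
\end{equation}
\end{theorem}

{\bf Discussion -}
Eq.~\eqref{eq:maillard} is the case $k=1$ of eq.~\eqref{eq:uniform}, and $I(x)$ is the initial slope of $\Phi$.
For positive weights, Theorem~\ref{thm:main} solves the problem of \cite{MV12} for correlated data.
For weights of both signs and $x=0$, it gives the large deviations of the index of $H_n$, a natural quantity when $H_n$ is the Hessian of an inference landscape \cite{Mai}.

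At speed $n^2$, the closest general results are the large deviations of spectral measures obtained from spherical integrals of extensive rank \cite{GZ,BGH}.
For positive weights they lead to an optimization over spectral measures, of a functional which itself contains Matytsin's variational problem \cite{Mat}.
Eq.~\eqref{eq:Phi} is instead a planar problem with a quadratic cost, and it allows both signs.
For $x=0$ and a finite list of weights its relaxed minimizer is an elliptic integral, determined by two points of $\bbH$ (see eq.~\eqref{eq:Y}). The general case is obtained as a limit of these.

We make no claim about non-Gaussian entries or about the endpoints $\tau=\tau_\pm$.
In particular we do not treat the left tail of $\lambda_1$; see \cite{WZ} for that tail in $\beta$-ensembles.

{\it Consistency with previous results -}
Two informal checks, which are not used in the proofs, illustrate eq.~\eqref{eq:Phi}.
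Beyond the bulk, $h_x(\omega+iy)\simeq-ay$ with $a=(x-K(\omega))/\pi$.
Lifting a path at height $y$ to a small level $\tau$ costs $(\tau+ay)^2/y$ per unit length, and the minimum over $y$ is $4a\tau$.
Integration over $(G_\sigma,\oG_\sigma)$ gives $\Phi\simeq\tau I(x)$.
Inside the bulk, $h_x$ has a saddle point in $\bbH$.
To raise it by $\delta$ one must lift an arc of length of order $\sqrt\delta$.
This gives $\Phi\simeq\beta\pi^2\delta^2/(2|\ln\delta|)$, the singularity found in \cite{MNSV,MV12}.

{\bf Derivation of the result -}
We prove Theorem~\ref{thm:main} first for $x=0$.
A nonzero threshold will then be imitated by adding many small weights.

{\it Informal introduction to the method -}
As a function of the weights, the probability satisfies one linear differential equation for each weight.
For the largest eigenvalue and positive weights, this is Muirhead's system \cite{Mui}.
The minimal energy solves the corresponding Hamilton--Jacobi equation, and a maximum principle compares the two functions, in the spirit of the PDE approach to large deviations \cite{EI}.
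The error terms may be large in some of the equations, but at each point one good equation suffices.
To study the minimizer we view it as a harmonic map into a tree, borrowing tools from \cite{GS,Wolf,CTV}.

{\it An exact equation -}
Fix $A$ and consider nonzero weights $D_1,\dots,D_m$, with $m\le An$, of which $m_+$ are positive and $m_-$ negative.
Let $N$ be the number of positive eigenvalues of $Z^\dagger DZ$.
We call $p_j=1/D_j$ the \emph{poles}, and set $\vartheta_j=p_j\partial/\partial p_j$ and $\kappa=2/\beta$. The signs of the poles stay fixed. Define
\[
\cL_i=\kappa\vartheta_i^2-n\vartheta_i+\sum_{j\ne i}\frac{p_i}{p_i-p_j}(\vartheta_i-\vartheta_j).
\]
If $p_j=p_i$, the $j$-th term is replaced by $\frac12(\vartheta_i-\vartheta_j)^2$, which is its limit on smooth symmetric functions.

\begin{lemma}\label{lem:pde}
For every $k$, the function $P=\bbP(N\ge k)$ is smooth in the poles, and $\cL_iP=0$ for all $i$.
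\end{lemma}

{\it The minimal energy -}
The finite version of eq.~\eqref{eq:hx} is
\[
h(z)=\frac1\pi\Big[\arg z-\frac1n\sum_j\arg(1-D_jz)\Big].
\]
A \emph{level} is an irrational number $\tau$ with $\max(0,1-m_-/n)<\tau<\min(1,m_+/n)$.
Put $\cD(v)=\frac\pi4\int|\nabla v|^2$.
Let $\cE(\tau)$ be the infimum of $\cD(v)$ over locally Lipschitz $v$, tending to $0$ on $\bbR\cup\{\infty\}$, such that $h+v\ge\tau$ along some crossing.
We write $\check\cE$ for the same quantity with the weights $-D_j$.

\begin{lemma}\label{lem:energy}
The energy $\cE(\tau)$ is continuous in the poles, and nondecreasing and convex in $\tau$.
Where it is positive it is $C^1$ in the poles, and $\vartheta_j\cE=-w(p_j)/n$ for a real analytic function $w$ satisfying
\begin{equation}\label{eq:HJ}
w(p)^2-w(p)+\frac pn\sum_{j=1}^m\frac{w(p)-w(p_j)}{p-p_j}=0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:est}
Fix $L>0$ and a rational $\epsilon>0$. There are $c,C>0$ such that the following holds for all large $n$, uniformly in the weights, whenever $\tau\pm3\epsilon$ are levels.

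(i) If $\bbP(N\ge(\tau+3\epsilon)n)>e^{-Ln^2}$, then $\cE(\tau+\epsilon)\le C$.

(ii) If $\cE(\tau)=0$, then $\check\cE(1-\tau+\epsilon)\ge c$.

(iii) If $\cE(\tau)\le L$ and $\cE(\tau-3\epsilon)>0$, there is an $i$ with $|w(p_i)|\ge c$ and $|p_iw'(p_i)|\le C$.
Moreover, let $\xi\in\bbR^m$ be supported on $\{j:p_j=p_i\}$, and let $\cE_s$ be the energy at level $\tau$ for the poles $p_je^{s\xi_j}$. Then
\[
\limsup_{s\to0}\frac1{s^2}\Big|\cE_s-\cE_0+\frac sn\,w(p_i)\sum_j\xi_j+\frac{s^2}{2n}\,p_iw'(p_i)\sum_j\xi_j^2\Big|\le\frac{C\|\xi\|_1^2}{n^2}.
\]
\end{lemma}

{\it The maximum principle -}
These lemmas give an estimate which is uniform in the weights.

\begin{proposition}\label{prop}
Fix $L>0$, $\delta\in(0,1)$ and a rational $\epsilon>0$. For all large $n$, uniformly in the weights,
\begin{align}
\bbP(N\ge(\tau+3\epsilon)n)&\le e^{-(1-\delta)n^2(\cE(\tau)-\delta)/\kappa}+e^{-Ln^2}&&\text{if $\tau\pm3\epsilon$ are levels},\label{eq:up}\\
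\bbP(N\ge(\tau-7\epsilon)n)&\ge\tfrac12e^{-(1+\delta)n^2\cE(\tau)/\kappa}-e^{-Ln^2}&&\text{if $\tau\pm7\epsilon$ are levels}.\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
In each inequality, call $P$ the left side and $f=f_0\pm e^{-Ln^2}$ the right side. Thus $f_0$ is proportional to $e^{-\gamma n^2\cE/\kappa}$, with $\gamma=1\mp\delta$.
Let $V=\sum_j\ln(|p_j|+|p_j|^{-1})$. We have
\[
\vartheta_jV=1-\frac2{1+p_j^2},\qquad
p_i\frac{\vartheta_iV-\vartheta_jV}{p_i-p_j}=\frac{2p_i(p_i+p_j)}{(1+p_i^2)(1+p_j^2)},
\]
so $|\cL_iV|\le Cn$.
Suppose that the inequality fails for some poles.
Since $P$ and $f$ are bounded and continuous, $\pm(P-f)-\eta V$ attains its maximum.
For small $\eta>0$ it does so at a point where $\pm(P-f)>0$. We first check that Lemma~\ref{lem:est}(iii) applies there.

In the case of \eqref{eq:up}, we have $P>e^{-Ln^2}$ and $\cE(\tau)>\delta$.
Part (i) gives $\cE(\tau+\epsilon)\le C$.
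By convexity the slope of $\cE$ to the left of $\tau$ is at most $C/\epsilon$.
Hence $\cE(\tau-3\epsilon')>0$ for a rational $\epsilon'\le\epsilon$ which depends only on the fixed parameters.

In the case of \eqref{eq:low}, which we treat after \eqref{eq:up} is proved, we have $\cE(\tau)\le\kappa L$ and $P<1/2$.
Suppose that $\cE(\tau-3\epsilon)=0$. Part (ii) gives $\check\cE(1-\tau+4\epsilon)\ge c$.
Changing $D$ to $-D$ changes $N$ to $n-N$ almost surely, since $m>n$.
So \eqref{eq:up} for $-D$, with a small $\delta$, gives $\bbP(N\le(\tau-7\epsilon)n)\le1/2$, a contradiction.
Hence $\cE(\tau-3\epsilon)>0$.

In both cases, take the index $i$ given by part (iii).
At the maximum the gradient vanishes. The second differences in $\ln|p|$ are nonpositive along $e_i$, and along $e_i-e_j$ when $p_j=p_i$.
These are the only second derivatives in $\cL_i$, and their coefficients are positive.
We have $\vartheta_jf_0=\gamma n\,w(p_j)f_0/\kappa$. With the expansion in (iii), the contribution of $f$ to $\cL_i$ is
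\[
\frac{f_0}\kappa\Big[\gamma^2n^2w(p_i)^2-\gamma n^2w(p_i)+\gamma n\,p_i\sum_{j=1}^m\frac{w(p_i)-w(p_j)}{p_i-p_j}+O(n)\Big]
=\frac{f_0}\kappa\big[\gamma(\gamma-1)n^2w(p_i)^2+O(n)\big],
\]
by eq.~\eqref{eq:HJ}. Since $\cL_iP=0$, we obtain
$f_0\,[\gamma\delta c^2n^2-Cn]\le C\eta n$.
For large $n$ the bracket is positive. The upper bound on $\cE(\tau)$ bounds $f_0$ from below, independently of $\eta$.
Letting $\eta\to0$ gives a contradiction.
\end{proof}

{\it General thresholds and small $k$ -}
Appendix~\ref{app:limit} deduces Theorem~\ref{thm:main} from Proposition~\ref{prop}.
Adding $Mn$ weights equal to $-x/M$ shifts the matrix by almost $-x$ when $M$ is large, and a conformal map identifies the limiting energy with eq.~\eqref{eq:Phi}.
Appendix~\ref{app:small} proves Theorem~\ref{thm:small}.
The upper bound there is the spherical integral tilt of \cite{Mai,HM}, iterated as in \cite{GH,HK}. The lower bound counts invariant subspaces.

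{\bf Conclusion -}
For Gaussian data and in the ranges of Theorems~\ref{thm:main} and~\ref{thm:small}, one planar Dirichlet problem describes the deviations of $\lambda_k$, from a single outlier to a macroscopic fraction of the spectrum.
It is natural to ask whether the joint deviations at several thresholds have a similar description. Our differential equations involve only one threshold, and we leave this open.

\newpage
\setcounter{secnumdepth}{2}
\appendix
\begin{center}\Large SUPPLEMENTARY MATERIAL\end{center}

\section{The differential equations}

We prove Lemma~\ref{lem:pde}.
Let $\Omega$ be the open set $\{Z:N\ge k\}$, and write $\langle F\rangle=\bbE[F1_\Omega]$.
Let $z_j$ be the rows of $Z$, and let $W=ZZ^\dagger$.
Absorbing $|D_j|$ into the variance of $z_j$ shows that $P$ is smooth, with
\begin{equation}\label{eq:der}
\kappa\vartheta_iP=\langle n-W_{ii}\rangle,\qquad \kappa^2\vartheta_i^2P=\langle(n-W_{ii})^2-\kappa W_{ii}\rangle .
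\end{equation}

If the flow of a polynomial vector field $X$ preserves $\Omega$, then $\langle\operatorname{div}X-\beta\re\Tr Z^\dagger X\rangle=0$.
Indeed, multiply $X$ by the Gaussian density and by a smooth cutoff.
The flow of the resulting field still preserves $\Omega$, so its divergence has zero integral over $\Omega$. The cutoff is then removed by dominated convergence.

Take first $X=Zz_i^\dagger z_i$. Its flow changes $Z^\dagger DZ$ by congruences, so it preserves $\Omega$.
Its divergence is $\beta(m+n+\kappa-1)W_{ii}$. Hence
\begin{equation}\label{eq:ward}
\sum_j\langle|W_{ij}|^2\rangle=(m+n+\kappa-1)\langle W_{ii}\rangle .
\end{equation}
Next, for $j\neq i$, take the field $\dot z_i=p_iW_{ij}z_j$, $\dot z_j=-p_jW_{ji}z_i$, which leaves $Z^\dagger DZ$ constant. It gives
$(p_i-p_j)\langle|W_{ij}|^2\rangle=\langle p_iW_{jj}-p_jW_{ii}\rangle$.
For distinct poles this reads
\[
\langle|W_{ij}|^2\rangle=\langle W_{ii}\rangle+\kappa p_i\frac{\vartheta_iP-\vartheta_jP}{p_i-p_j}.
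\]
Insert this in eq.~\eqref{eq:ward}. By eq.~\eqref{eq:der}, $\langle W_{ii}^2-(n+\kappa)W_{ii}\rangle=\kappa^2\vartheta_i^2P-n\kappa\vartheta_iP$, and we obtain $\cL_iP=0$.
The case of equal poles follows by continuity.

\section{The minimizer of the energy}\label{app:min}

We prove Lemma~\ref{lem:energy}.
Set $p_0=0$, $c_0=-1$, and $c_j=1/n$ for $j\ge1$. Then
\[
T(z):=-2\pi i\,\partial_zh=\sum_{j\ge0}\frac{c_j}{z-p_j}.
\]
The boundary values of $h$ form a step function with values in $\mathbb Z/n$, which jumps at $0$, at $\infty$ and at the poles.
It increases from $1-m_-/n$ to $1$ on $(-\infty,0)$, and from $0$ to $m_+/n$ on $(0,\infty)$.
So there are poles $p_-(\tau)<0<p_+(\tau)$ such that $h-\tau$ is negative on $(-\infty,p_-)$ and $(0,p_+)$, and positive on $(p_-,0)$ and $(p_+,\infty)$.
We call these the two low arcs and the two high arcs.

\subsection{Existence}

We identify $\bbH$ conformally with a disc when using Sobolev spaces. Then $h\in W^{1,3/2}$.
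For $v\in H^1_0$, put $U=h+v-\tau$ and $f_0=U^+$.
Call $v$ \emph{admissible} if $U^-=f_1+f_2$, where $f_1,f_2\in W^{1,3/2}$ are nonnegative, $f_1f_2=0$, and the traces of $f_1$ on $(-\infty,0)$ and of $f_2$ on $(0,\infty)$ vanish.

Every competitor of finite energy in the definition of $\cE$ is admissible.
Indeed, its crossing separates the two low arcs, so we can take for $f_1$ the restriction of $U^-$ to the component of $\{U<0\}$ adjacent to $(0,p_+)$.
Admissibility is preserved when $U$ is increased to $\tilde U$: replace $f_a$ by $\min(f_a,\tilde U^-)$ for $a=1,2$.

We have $|\nabla f_a|\le|\nabla U|$ almost everywhere.
By Rellich's theorem and weak continuity of traces, admissibility passes to weak limits in $H_0^1$, also when the poles vary.
Hence $\cD$ has an admissible minimizer $v$, and the minimum is lower semicontinuous in the poles.

\subsection{Structure}

Put $\phi=(2\pi i\,\partial_zU)^2$.
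Compose $U$ with the flow of a vector field $X$ which is tangent to $\bbR$ and supported away from the jumps.
This preserves admissibility. Since $h$ is harmonic, it changes $\int|\nabla v|^2$ and $\int|\nabla U|^2$ by the same amount on the support of $X$.
The first variation gives $\re\int\phi\,\partial_{\bar z}X=0$.
By reflection and Weyl's lemma, $\phi$ is holomorphic away from the jumps and real on $\bbR$.

Near a jump $p$ we have $|\phi-T^2|\le C(|\nabla v|/|z-p|+|\nabla v|^2)$.
The integral of this bound over $r<|z-p|<2r$ tends to zero with $r$, so $\phi-T^2$ has at most a simple pole at $p$.
The same argument applies to $(\phi-T^2)\mathrm dz^2$ at infinity, in the coordinate $-1/z$.
Thus $\phi$ is rational and nonzero.

Since $\pi^2|\nabla U|^2=|\phi|$, the functions $U$ and $f_a$ are locally Lipschitz away from the jumps, up to the boundary.
Where $U\neq0$, small variations are admissible, so $U$ is harmonic.
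We now use $\pi\,\mathrm dU=\pm\im(\sqrt\phi\,\mathrm dz)$, valid almost everywhere, to describe $U$ near the other points.

Near a jump of size $b$, there is a coordinate $\zeta$, real on $\bbR$, with $\phi\,\mathrm dz^2=b^2\mathrm d\zeta^2/\zeta^2$.
Then $U$ is a function of $\arg\zeta$ with slope $\pm b/\pi$, whose end values differ by $|b|$. It is therefore affine in $\arg\zeta$.
It follows that $v$ is bounded and harmonic near the whole boundary, and extends across it by reflection.

Let next $U(z_0)=0$ with $z_0\in\bbH$, and let $l\ge0$ be the order of the zero of $\phi$ at $z_0$.
The function $y=\pi^{-1}|\im\int_{z_0}^z\sqrt\phi|$ is positive on $l+2$ sectors around $z_0$.
In each sector $U$ is a function of $y$, with slope $\pm1$, which vanishes at $y=0$ and is affine on each interval where it is nonzero.
Hence $U=\pm y$ in each sector.

The set $\{U=0\}$ is thus a finite graph. It has four ends, at $0$, $p_+$, $\infty$ and $p_-$, and its interior vertices have degree at least three.
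It has no cycle, by the maximum principle.
So it consists of two disjoint arcs, or of a tree with one vertex of degree four, or of a tree with two vertices $u_1,u_2$ of degree three.
Across an edge which reaches the boundary, $U$ changes sign and is therefore harmonic. In the first two cases this gives $v=0$.

In the third case, the edge $\Sigma$ joining $u_1$ to $u_2$ separates two faces of the same sign.
If both were positive, $v$ would be subharmonic and nonzero, hence nonpositive. Then $0$ would be admissible, contradicting minimality.
So both are negative. Therefore $\nu=-\Delta v$ is a positive measure on $\Sigma$, and $v\ge0$.
In the first two cases we set $\nu=0$, and let $\Sigma$ be empty or the vertex, respectively.

Admissibility puts the two low arcs in different faces.
In all three cases there is thus a crossing on which $U>0$ outside $\Sigma$, whose ends lie in the high arcs and are not jumps.
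We call it the \emph{ridge}. Its existence shows that $\cE(\tau)=\cD(v)$.

\subsection{The elliptic curve}

Assume $\cE>0$. The function $g=-\pi i\,\partial_zv$ is analytic near $\bbR$ and is $O(z^{-2})$ at infinity. On $\bbR$,
\begin{equation}\label{eq:g}
g(p)=-\frac\pi2\,\partial_yv(p)=-\frac12\int\frac{\im z}{|z-p|^2}\,\nu(\mathrm dz).
\end{equation}
Near $\bbR$ we have $\phi=(T+2g)^2$. So $g^2+Tg$ is rational, has simple poles, and is $O(z^{-3})$. Comparing residues,
\[
g^2+Tg=\sum_{j\ge0}\frac{c_jg(p_j)}{z-p_j},\qquad\sum_{j\ge0}c_jg(p_j)=0 .
\]
Eliminating $g(0)$ and multiplying by $z^2$ gives eq.~\eqref{eq:HJ} for $w(z)=zg(z)$.

The only zeros of $\phi$ of odd order are $u_1,u_2$ and their conjugates, and they are simple.
Let $R(p)=|p-u_1||p-u_2|$ on $\bbR$, continued analytically, and put $R_j=R(p_j)$.
Then $(T+2g)/R$ is rational, and its residues give
\begin{equation}\label{eq:Y}
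T(z)+2g(z)=R(z)\sum_{j\ge0}\frac{c_j}{R_j\,(z-p_j)}.
\end{equation}
Expanding at infinity, we find
\begin{equation}\label{eq:mom}
\sum_{j\ge0}\frac{c_j}{R_j}=0,\qquad\sum_{j\ge0}\frac{c_jp_j}{R_j}=0,\qquad\sum_{j\ge0}\frac{c_jp_j^2}{R_j}=\frac mn-1 .
\end{equation}

\subsection{Dependence on the data}

Let tildes denote a minimizer for other poles and another level.
Put $\psi=(\tilde h-\tilde\tau)-(h-\tau)$, and let $\psi^*$ be the harmonic extension of the boundary values of $|\psi|$.

Each $\hat f_a=f_a-\sum_{b\ne a}f_b$, $a=0,1,2$, is superharmonic: across an edge it is either harmonic or equal to $-y$, and the vertices are removable.
Consider $q=\sum_a|f_a-\tilde f_a|$.
Near a point where $f_a>\tilde f_a$, the function $f_a$ is harmonic and $q=f_a-\hat{\tilde f}_a$.
The same holds with the roles exchanged, so $q$ is subharmonic.
It is bounded, with boundary values $|\psi|$. Hence $q\le\psi^*$, and
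\begin{equation}\label{eq:comp}
|U-\tilde U|\le\psi^* .
\end{equation}
In particular the minimizer is unique.

Let $\chi$ be smooth, compactly supported, and equal to $1$ near $\Sigma$.
For a small change of the data, $v-\chi\psi$ is a competitor, with the old ridge as its crossing. So
\begin{equation}\label{eq:super}
\tilde\cE\le\cE-\frac\pi2\int\psi\,\mathrm d\nu+\cD(\chi\psi),
\end{equation}
where the last term is of second order. This gives upper semicontinuity, hence continuity in the poles.

Now change only the level, to $\tilde\tau>\tau$. Eq.~\eqref{eq:comp} gives $0\le\tilde v-v\le2(\tilde\tau-\tau)$.
Thus the total mass $|\nu|=\int_\bbR\partial_yv$ is nondecreasing in $\tau$.
The identity $\tilde\cE-\cE=\frac\pi4\int(\tilde v-v)\,\mathrm d(\nu+\tilde\nu)$ shows that $\cE$ is nondecreasing and locally Lipschitz in $\tau$.
By eq.~\eqref{eq:super}, its derivative is $\pi|\nu|/2$ almost everywhere. Hence it is convex.

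Finally let $\cE>0$, and move the poles by $O(s)$.
On a small disc inside a face, eq.~\eqref{eq:comp} gives $\tilde\phi-\phi=O(s)$.
The function $\phi\prod_{j\ge0}(z-p_j)^2$ is a polynomial of bounded degree, so its coefficients move by $O(s)$.
So do its simple zeros $u_1,u_2$. By eq.~\eqref{eq:Y},
\begin{equation}\label{eq:gR}
2g(z)=\sum_{j\ge0}\frac{c_j}{R_j}\,\frac{R(z)-R_j}{z-p_j},
\end{equation}
so $g$ moves by $O(s)$ on closed discs centered on $\bbR$ which avoid $u_1,u_2$. These constants may depend on the configuration.
We have $\partial h/\partial p_j=-\im z/(\pi n|z-p_j|^2)$.
Eqs.~\eqref{eq:g} and~\eqref{eq:super} then show that $(-g(p_j)/n)_j$ is a supergradient of $\cE$.
A continuous function with a continuous field of supergradients is $C^1$. This proves Lemma~\ref{lem:energy}.

\section{Uniform estimates}

We prove Lemma~\ref{lem:est}. Constants now depend only on $A$, $\epsilon$ and $L$.

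\subsection{Bounds on the function $g$}

Assume $\cE>0$, and let $\hat R(p)=(|p|+|u_1|)(|p|+|u_2|)$.
If $|p|$ is within a factor $2$ of $|u_1|$ or $|u_2|$, then $\hat R\le3(p^2+|u_1u_2|)$. Otherwise $\hat R\le9R$.
Eq.~\eqref{eq:mom} gives $\sum_{j\ge1}(p_j^2+|u_1u_2|)/R_j=m$. Hence
\begin{equation}\label{eq:avg}
\sum_{j=1}^m\frac{|p_j|+|u_1|}{|p_j-u_1|}\cdot\frac{|p_j|+|u_2|}{|p_j-u_2|}\le12m .
\end{equation}

For real $p\neq0$, let $B_p$ be the disc with center $p$ and radius $\frac14\min(|p|,|p-u_1|,|p-u_2|)$. We claim that
\begin{equation}\label{eq:wbound}
|zg(z)|\le C\qquad(z\in B_p).
\end{equation}
Let $r\in\{0,1,2\}$ be the number of $u_a$ with $|u_a|\le|p|$.
By the first two identities in eq.~\eqref{eq:mom}, we may replace $R(z)$ by $R(z)(p_j/z)^r$ in eq.~\eqref{eq:gR}.
The choice of $r$ ensures $|R(z)(p_j/z)^r|\le C\hat R(p_j)$. Therefore
\[
\Big|\frac{R(z)(p_j/z)^r-R_j}{z-p_j}\Big|\le C\,\frac{\hat R(p_j)}{|p|}
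\]
when $|p_j-p|\ge|p|/2$.
The same bound holds when $|p_j-p|<|p|/2$, because $|R'|\le C\hat R(p)/|p|$ on this real interval and on $B_p$.
Summing with eq.~\eqref{eq:avg} proves the claim.

We also need a lower bound. Suppose that the ridge contains a point $z_0$ with $h(z_0)\le\tau-\epsilon$.
Map $\bbH$ to the unit disc by a coordinate $\zeta$ which vanishes at $z_0$.
Since $h$ is bounded and harmonic, $v\ge\epsilon/2$ on a path from $0$ to a circle $|\zeta|=r_0$, with $r_0\ge c$.
By Beurling's projection theorem \cite{Ahl}, the harmonic measure of this path seen from $\zeta$ is at least that of $[0,r_0]$ seen from $-|\zeta|$.
As $v$ is nonnegative and superharmonic, $v\ge c(1-|\zeta|)$. The Poincar\'e inequality and eq.~\eqref{eq:g} now give
\begin{equation}\label{eq:beurling}
\cE(\tau)\ge c,\qquad |g(p)|\ge c\,\frac{\im z_0}{|p-z_0|^2}\quad(p\in\bbR).
\end{equation}

\subsection{Locating the poles}

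For a level $\ell$, put $t_\pm(\ell)=\ln|p_\pm(\ell)|$ and $\Lambda(\ell)=t_+(\ell)-t_-(\ell)$. The function $t_+$ is nondecreasing and $t_-$ is nonincreasing.
Applying $|\arg(1-z)|\le\pi|z|/2$, for $|z|<1$, to each term of $h$ gives
\begin{equation}\label{eq:linear}
\Big|h(e^{t+i\theta})-\Big(1-\frac\theta\pi\Big)h(e^t)-\frac\theta\pi h(-e^t)\Big|\le\frac1{2n}\sum_{j=1}^m e^{-|t-\ln|p_j||}.
\end{equation}
Call $t$ \emph{regular} if $\pm e^t$ are not poles and the right side is at most $\epsilon/2$.
The right side has integral at most $A$, so the other values of $t$ have measure at most $2A/\epsilon$. We record four facts.

(a) \emph{If $\Lambda(\ell)<-2A/\epsilon$, then $\cE(\ell-\epsilon)=0$.}
For a regular $t\in(t_+,t_-)$, the half-circle $|z|=e^t$ is a crossing on which $h\ge\ell-\epsilon$.

(b) \emph{If $\Lambda(\ell)\le C$, then $\cE(\ell-\epsilon)\le C'$.}
Take regular $t_1<t_-$ and $t_2>t_+$ at bounded distance from each other.
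We have $h\ge\ell-\epsilon$ on the first half-circle within an angle $c$ of the negative axis, and on the second within an angle $c$ of the positive axis.
Join these two arcs inside $\{c\le\theta\le\pi-c\}$. A bump function of height $A+2$ and bounded energy lifts the joining path.

(c) \emph{If $\cE(\ell+\epsilon)\le L$, then $\Lambda(\ell)\le C$.}
The ridge at level $\ell+\epsilon$ meets every half-circle with $t_-(\ell)<t<t_+(\ell)$.
For regular $t$ this forces $v\ge\epsilon/2$ at some point, so $\int_0^\pi|\partial_\theta v|^2\mathrm d\theta\ge\epsilon^2/4\pi$. It remains to integrate over $t$.

(d) \emph{If $\bbP(N\ge(\ell+\epsilon)n)>e^{-Ln^2}$, then $\Lambda(\ell)\le C$.}
Let $l=\lfloor\ell n\rfloor$, and rescale the weights so that $p_-(\ell)=-1$.
Then $n-l$ of the weights are at most $-1$, and all but the $l$ largest are at most $e^{-\Lambda}$.
Let $X$ be the $n\times n$ matrix formed by these $n-l$ rows of $Z$ and the $l$ rows of largest weight.
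Intersect the positive eigenspace of $Z^\dagger DZ$ with the kernel of the latter $l$ rows.
On the event considered, this is a subspace of dimension at least $\epsilon n$ on which $|Xy|^2\le e^{-\Lambda}|Zy|^2$.
Outside an event of probability $e^{-2Ln^2}$ we have $\Tr Z^\dagger Z\le Cn^2$. Then $X^\dagger X/n$ has at least $\epsilon n/2$ eigenvalues below $\eta=C'e^{-\Lambda}$.
The joint density of its eigenvalues is
\[
e^{O(n^2)}\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{\beta/2-1}e^{-\beta ny_i/2}.
\]
Bound $|y_i-y_j|$ by $\eta$ for two small eigenvalues, and by $(1+y_i)(1+y_j)$ otherwise.
For $\eta<1$ the probability is then at most $e^{Cn^2}\eta^{cn^2}$, which proves (d).

\subsection{Proof of the three statements}

(i) Apply (d) and then (b), with $\ell=\tau+2\epsilon$.

(ii) The function $h$ for the weights $-D_j$ is $\check h(z)=1-h(-\bar z)$.
Take the ridge of $\check h$ at level $1-\tau+\epsilon$, and reflect it by $z\mapsto-\bar z$.
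The reflected path joins the two low arcs of $h-\tau$, so it meets the ridge of $h$ at level $\tau$.
On the latter $h\ge\tau$, since $\cE(\tau)=0$.
Thus $\check h\le1-\tau$ at a point of its ridge, and eq.~\eqref{eq:beurling} applies.

(iii) By (a) and (c), $-C\le\Lambda(\tau-2\epsilon)\le\Lambda(\tau-\epsilon)\le C$.
Rescale so that $t_+(\tau-\epsilon)=0$.
Then $|t_-(\tau-\epsilon)|\le C$, and at least $\epsilon n-1$ poles lie in $J=[e^{-2C},1]$.
Choose regular $t_1,t_2$, of bounded size, with $t_1<t_\pm(\tau-\epsilon)<t_2$.

The ridge at level $\tau$ starts in $|z|<e^{t_2}$ and ends in $|z|>e^{t_1}$.
So it has a piece in $e^{t_1}\le|z|\le e^{t_2}$ which starts on the negative axis or the inner half-circle, and ends on the positive axis or the outer half-circle.
Suppose that $h\ge\tau-\epsilon$ on this piece.
Where needed, prolong it along the inner half-circle to $-e^{t_1}$, and along the outer one to $e^{t_2}$.
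At these two points $h>\tau-\epsilon$.
By eq.~\eqref{eq:linear} we obtain a crossing on which $h\ge\tau-2\epsilon$, contradicting $\cE(\tau-3\epsilon)>0$.

Hence eq.~\eqref{eq:beurling} holds for some $z_0$ with $c\le|z_0|\le C$.
If $\im z_0$ were too small, it would contradict eq.~\eqref{eq:wbound} at $p=\re z_0$. So $\im z_0\ge c$, and $|w|\ge c$ on $J$.
Both factors in each term of eq.~\eqref{eq:avg} are at least $1$. So some pole $p=p_i\in J$ is at distance at least $c$ from $u_1$ and $u_2$.
The disc $B_p$ then has radius at least $c$, and eq.~\eqref{eq:wbound} with Cauchy's estimate gives $|pw'(p)|\le C$.

It remains to prove the expansion. Use a subscript $s$ for the displaced configuration.
On $B_p$, let $v^\circ=-\frac2\pi\im\int_p^zg$ be the harmonic continuation of $v$ from the real axis, and let $U^\circ=h+v^\circ-\tau$ on $B_p\cap\bbH$.
By the local description in Appendix~\ref{app:min}, $U^2$ is real analytic away from $u_1,u_2$. Hence $|U^\circ|=|U|$, and similarly $|U_s^\circ|=|U_s|$.

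By the last paragraph of Appendix~\ref{app:min}, the harmonic functions $(v_s^\circ-v^\circ)/s$ stay bounded as $s\to0$. Let $F$ be any limit point.
At a point where $U^\circ\ne0$, eq.~\eqref{eq:comp} gives $|U_s^\circ-U^\circ|=\big||U_s|-|U|\big|\le\psi^*$ for small $s$. Such points are dense, so
\[
|F(z)|\le\frac{2p\|\xi\|_1}{\pi n}\,\frac{|\im z|}{|z-p|^2}\qquad\text{on }B_p\setminus\{p\}.
\]
Since $F$ is harmonic on all of $B_p$, this implies $|\nabla F(p)|\le C\|\xi\|_1/n$. In other words,
$\limsup_{s\to0}|w_s(p)-w(p)|/|s|\le C\|\xi\|_1/n$.
Inserting this in $\mathrm d\cE_s/\mathrm ds=-n^{-1}\sum_j\xi_jw_s(pe^{s\xi_j})$ and integrating in $s$ completes the proof.

\section{General spectra and thresholds}\label{app:limit}

We prove Theorem~\ref{thm:main}.
Put $D_j=nd_j/m$, so that $H_n=Z^\dagger DZ/n$. Then $n^{-1}\sum_j\delta_{D_j}\to\mu$, where $\mu$ is $\alpha$ times the image of $\rho$ under $t\mapsto t/\alpha$.
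Let $N(x)$ be the number of eigenvalues above $x$.

For a function $h$, let $\Psi(\tau,h)$ be the infimum of $\cD(v)$ over compactly supported Lipschitz $v$ with $h+v\ge\tau$ on a crossing. We may assume $v\ge0$.
Thus $\Phi(\tau,x)=\Psi(\tau,h_x)/\kappa$, and this is nondecreasing in $\tau$.
It is finite for $\tau<\tau_+$, because some crossing has $h_x>\tau$ near both ends.

We use three elementary perturbation bounds, for small $\eta>0$.

(P1) Adding a matrix of rank at most $\eta n$ changes $N(x)$ by at most $\eta n$.

(P2) Multiplying each weight by a factor in $[1-\eta,1+\eta]$ amounts to changing the variances of the rows.
By H\"older's inequality, the two probabilities $P,\tilde P$ of an event satisfy $\tilde P\le P^{1-\sqrt\eta}e^{C\eta n^2}$, and conversely.

(P3) After adding a matrix of trace norm at most $\eta^2n$, the number of eigenvalues above $x$ lies between $N(x+\eta)-\eta n$ and $N(x-\eta)+\eta n$.

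\subsection{The case $x=0$}

Suppose first that the distribution functions of $n^{-1}\sum_j\delta_{D_j}$ converge \emph{uniformly}. This holds when the weights are the quantiles of $\mu$.
In this step an atom at zero is allowed, and zero weights are discarded.
The functions $h=h^{(n)}$ converge uniformly to $h_0$ on $\bbH$, and $m_\pm/n\to\alpha_\pm$.
Replacing the minimizer $v$ by $(v-\eta)^+$ shows that
$\Psi(\tau-\eta,h^{(n)})\le\cE(\tau)\le\Psi(\tau,h^{(n)})$. So, for large $n$,
\[
\Psi(\tau-2\eta,h_0)\le\cE(\tau)\le\Psi(\tau+\eta,h_0).
\]
The monotone function $\Psi(\cdot,h_0)$ is therefore a limit of convex functions on a dense subset of $(\tau_-,\tau_+)$. Hence it is convex and continuous there.
Proposition~\ref{prop} gives the theorem for these weights, on letting $\epsilon,\delta\to0$ and $L\to\infty$.

For general weights, order them and compare them with the quantiles of $\mu$.
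For large $n$, all but $\eta n$ of them are within $\eta$ of the corresponding quantile.
If $\mu(\{0\})=0$, all but $\eta n$ of the ratios lie in $[1-\eta,1+\eta]$. The theorem follows from (P1) and (P2).

\subsection{The case $x\ne0$}

Let $M$ be a large integer and $a=x/M$.
Start from the quantiles of $\mu$, and replace each nonzero one, say $D$, by $a/(e^{a/D}-1)$.
This preserves its sign and moves it by at most $|a|$.
Then add $Mn$ weights equal to $-a$, with new independent rows.
Call $H^M$ the resulting matrix, and $h^M$ its limiting function at threshold $0$.
The distribution functions of the new weights converge uniformly, so the first step above applies to $H^M$. Its range of levels is the interval $(\tau_-,\tau_+)$ associated with $x$.

Let $Q$ be the sample covariance matrix of the new rows.
The trace norm of $Q-1$ is the supremum of $\Tr B(Q-1)$ over Hermitian $B$ with $\|B\|\le1$.
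This ball has a $\frac12$-net of size $e^{O(n^2)}$. By Bernstein's inequality, the trace norm exceeds $\eta n$ with probability at most $e^{(C-c\eta^2M)n^2}$.
Also, changing each weight by at most $\eta$ changes $H_n$ by at most $\eta\Tr Z^\dagger Z/n$ in trace norm.

Fix $\eta$ and $L$, take $M$ large, and then $n$ large.
Outside an event of probability $e^{-Ln^2}$, the matrix $H^M-(H_n-x)$ is the sum of a matrix of rank at most $\eta n$ and a matrix of trace norm at most $\eta^2n$.
We apply (P1) and (P3). Then (P2) moves the thresholds $x\pm\eta$ back to $x$, which is possible since $x\neq0$.
It now suffices to prove that, for every $\eta>0$,
\begin{equation}\label{eq:gamma}
\Psi(\tau-\eta,h_x)\le\liminf_{M\to\infty}\Psi(\tau,h^M)\le\limsup_{M\to\infty}\Psi(\tau,h^M)\le\Psi(\tau+\eta,h_x).
\end{equation}
As above, this also implies that $\Psi(\cdot,h_x)$ is convex and continuous.

The map $\zeta=a^{-1}\ln(1+az)$ sends $\bbH$ conformally onto the strip $0<y<M$, where $y=|x|\im\zeta/\pi$. We regard $h^M$ as a function of $\zeta$.
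The added weights contribute exactly $-x\im\zeta/\pi$ to it, and the modified poles are sent back to the original ones.
So $h^M=h_x$ on the real axis, and both functions are within $b=1+\alpha$ of $-\operatorname{sgn}(x)\,y$.
The maximum principle gives
\[
|h^M-h_x|\le2by/M .
\]
Suppose that $v\ge0$ lifts one of the two functions to the level $\tau$ at some point. We claim that $(1+C/M)v$ lifts the other to $\tau-C/M$ there.
If $x>0$, this holds because $y\le v+b$.
If $x<0$, either $y\le b+1$, or both functions are at least $1$.

It remains to match the crossings.
A given competitor for $h_x$ is supported in the strip when $M$ is large.
If its crossing has $\im\zeta\to\infty$, we stop it at the top of the strip, which for $x<0$ is part of the positive $z$-axis.
This proves the last inequality in eq.~\eqref{eq:gamma}.

Conversely, extend a competitor for $h^M$ by zero.
If its crossing has an end on the top of the strip, then $x<0$, and we prolong it vertically.
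The crossing may also start at $\re\zeta=-\infty$ when $x>0$, or end at $\re\zeta=+\infty$ when $x<0$.
At these ends $v=0$, and $h_x$ tends to a constant minus $\operatorname{sgn}(x)\,y$.
We reroute the crossing vertically there, downwards if $x>0$ and upwards if $x<0$, with an arbitrarily small loss of level.
This proves the first inequality, and Theorem~\ref{thm:main}.

\section{From one outlier to a macroscopic number}\label{app:small}

We prove Theorem~\ref{thm:small}. Keep $D_j$ and $\mu$ as above, write $G=G_\sigma(x)$ and $\oG=\oG_\sigma(x)$, and set
\[
S_x(\omega)=x\omega-\ln\omega+\int\ln(1-t\omega)\,\mu(\mathrm dt),\qquad S_x'=x-K .
\]
We use the following facts from \cite[Lemma 2.6 and Theorem 2.13]{HM}, valid when $d_{\max}>0$ or $s_{\max}<0$.
The functions $G_\sigma,\oG_\sigma$ are continuous and agree at $s_{\max}$.
Both solve $K(\omega)=x$, except that $\oG_\sigma$ may be constant, equal to $\alpha/d_{\max}$, beyond some threshold.
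If the extreme weights converge to the edges of $\rho$, then $\lambda_1\to s_{\max}$ in probability.
Bounded lower outliers do not affect this convergence, since raising a weight increases $H_n$.
Differentiation in $x$ now gives
\begin{equation}\label{eq:S}
\int\ln(x-\lambda)\,\sigma(\mathrm d\lambda)=S_x(G)-1,\qquad I(x)=\frac\beta2\,[S_x(\oG)-S_x(G)] .
\end{equation}

\subsection{The upper bound for $k=o(n)$}

Fix $\theta\in(G,\oG)$. Let $B$ be Hermitian of size $n-o(n)$, with largest eigenvalue above $x$, and with spectral measure within $\eta$ of $\sigma$ in the Wasserstein distance $W_1$.
For a uniform unit vector $e$, we have the following form of the lower bound of \cite{GM}:
\begin{equation}\label{eq:rankone}
\frac\kappa n\ln\bbE_e\,e^{n\theta\,e^\dagger Be/\kappa}\ge\theta x-\ln\theta-S_x(G)-C\eta-o(1).
\end{equation}
To see it, write $e=y/|y|$ with $y$ standard Gaussian, in an eigenbasis of $B$.
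Give the top coordinate the mean $\sqrt{n(1-G/\theta)}$.
Give the coordinate of any other eigenvalue $\lambda$ the variance $1/(\theta(x-\lambda^*))$, where $\lambda^*$ is the nearest point to $\lambda$ in the convex hull of the support of $\sigma$.
Up to errors $O(\eta)+o(1)$, the new law has $|y|^2/n$ concentrated at $1$, it satisfies $\theta\,\bbE[e^\dagger Be]\ge\theta x-1$, and $\kappa/n$ times its relative entropy is $\ln\theta+\int\ln(x-\lambda)\,\mathrm d\sigma$.
Jensen's inequality and eq.~\eqref{eq:S} give eq.~\eqref{eq:rankone}.

The spectral measure of $H_n$ is within $\eta$ of $\sigma$ in $W_1$, except with probability $e^{-c(\eta)n^2}$.
Indeed this distance tends to zero in probability, and it is a $(C/n)$-Lipschitz function of $Z$ on a ball $\{\Tr Z^\dagger Z\le C'n^2\}$ of probability $1-e^{-cn^2}$. So Gaussian concentration applies.

Suppose that this estimate holds and that $\lambda_k>x$.
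By interlacing, every compression of $H_n$ of codimension less than $k$ satisfies the hypotheses of eq.~\eqref{eq:rankone}, with $C\eta$ in place of $\eta$.
Draw the vectors of a uniform orthonormal frame $e_1,\dots,e_k$ one at a time. This bounds the average of $\exp(n\theta\sum_ae_a^\dagger H_ne_a/\kappa)$ over frames from below by the $k$-th power of the rank-one bound.
The expectation of this average over $Z$ is $\prod_j(1-\theta D_j)^{-k/\kappa}$. By Markov's inequality,
\[
\bbP(\lambda_k>x)\le\exp\Big\{-\frac{kn}\kappa\big[S_x(\theta)-S_x(G)-C\eta-o(1)\big]\Big\}+e^{-c(\eta)n^2}.
\]
The last term is negligible since $k=o(n)$. We let $\eta\to0$ and $\theta\uparrow\oG$.

\subsection{The lower bound for $k=o(n)$}

Choose $q$ with $k\ll q\ll n$, and lower the $q$ largest weights to the $q$-th largest. This decreases $H_n$ and preserves the hypotheses.
Split $Z=(Z_1,Z_2)$ after $k$ columns, and put $H_{ab}=Z_a^\dagger DZ_b/n$ and $B=Z_1^\dagger D^2Z_1/n$.

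There is at most one invariant subspace of dimension $k$ such that $H_n>x$ on it and $H_n<x$ on its orthogonal complement. If there is one, then $\lambda_k>x$.
We count these subspaces with the Kac--Rice formula on the Grassmannian, that is, the coarea formula for the two projections of the manifold of pairs (matrix, subspace) \cite{BCSS}.
At an invariant subspace, the derivative of the off-diagonal block is $X\mapsto H_{22}X-XH_{11}$.
Given $Z_1$, the rows of $H_{21}$ are independent Gaussian vectors with covariance $B/n$. By rotation invariance,
\begin{equation}\label{eq:KR}
\bbP(\lambda_k>x)\ge\mathcal V\;\bbE\Big[\Big(\frac{(\beta n/2\pi)^k}{\det B}\Big)^{\beta(n-k)/2}1_{H_{11}>x}\;
\bbE\big[\det(x-H_{22})^{\beta k}1_{H_{22}<x}\,\big|\,Z_1,\ H_{21}=0\big]\Big].
\end{equation}
Here $\mathcal V=\prod_{j=1}^k|\mathbb S^{\beta(n-j+1)-1}|/|\mathbb S^{\beta j-1}|$ is the volume of the Grassmannian. Stirling's formula gives
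\[
\ln\mathcal V=\frac\beta2k(n-k)\ln\frac{2\pi e}{\beta n}+O\Big(k^2\ln\frac{en}k+k\ln n\Big),
\]
and the error is $o(kn)$.

Under the conditioning, $H_{22}$ is again a generalized sample covariance matrix.
Its weights are the eigenvalues of a compression of $D$ of codimension $k$.
By interlacing they have the same limiting distribution and no upper outlier, whatever $Z_1$ is.
So the inner expectation in eq.~\eqref{eq:KR} is at least $\exp\{\beta kn[S_x(G)-1-o(1)]\}$, uniformly in $Z_1$.

Take $x'>x$ close to $x$.
The function $K_n(\omega)=1/\omega+n^{-1}\sum_jD_j/(1-\omega D_j)$ converges to $K$ locally uniformly.
Moreover $\omega^2K_n'$ is increasing, and $K_n$ diverges at the first positive pole, if there is one.
So for large $n$ the equation $K_n=x'$ has two positive roots below that pole, and they satisfy $\omega_1\to G_\sigma(x')$ and $\omega_2\to\oG_\sigma(x')$.
Put $s_j=[(1-\omega_1D_j)(1-\omega_2D_j)]^{-1}$.
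The divided differences of $\omega K_n$ and of $K_n$ give the first two identities below, and the third follows from them:
\[
\frac1n\sum_jD_js_j=x',\qquad\frac1n\sum_jD_j^2s_j=\frac1{\omega_1\omega_2},\qquad\frac1n\sum_j(s_j-1)=(\omega_1+\omega_2)x'-1 .
\]
We have $\max_js_j\le Cn/q$.
If $d_{\max}>0$, this follows from the second identity, since the $q$ largest weights are equal. Otherwise the $s_j$ are bounded.

Give the entries of the $j$-th row of $Z_1$ the variance $s_j$.
Bernstein's inequality and a net of size $e^{O(k)}$ show that, under this law, $\|H_{11}-x'\|$ and $\|B-(\omega_1\omega_2)^{-1}\|$ tend to zero in probability, because $k\ll q$.
The relative entropy of this law is $(k/\kappa)\sum_j(s_j-1-\ln s_j)$.
We insert the entropy inequality for this change of measure in eq.~\eqref{eq:KR}.
Since $(\omega,t)\mapsto\ln(1-\omega t)$ is upper semicontinuous and bounded above, we obtain
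\[
\liminf_{n\to\infty}\frac\kappa{kn}\ln\bbP(\lambda_k>x)\ge2S_x(G)-S_{x'}(G_\sigma(x'))-S_{x'}(\oG_\sigma(x')).
\]
Letting $x'\downarrow x$ and using eq.~\eqref{eq:S} proves eq.~\eqref{eq:sublinear}.

\subsection{Matching the two regimes}

We have $\tau_-=0<\tau_+$. Indeed, if $x\le0$ then $s_{\max}<0$, which forces $\alpha_-\ge1$. If $x\ge0$ then $d_{\max}>0$, so $\alpha_+>0$.

Let $\tau_j\downarrow0$. By Theorem~\ref{thm:main}, we can choose $n_j\to\infty$ so fast that, with $k_j=\lceil\tau_jn_j\rceil$,
\[
\Big|\frac{\ln\bbP(\lambda_{k_j}(H_{n_j})>x)}{k_jn_j}+\frac{\Phi(\tau_j,x)}{\tau_j}\Big|\le\frac1j .
\]
Eq.~\eqref{eq:sublinear} then gives $\Phi(\tau_j,x)/\tau_j\to I(x)$. As $I(x)>0$, the function $\Phi(\cdot,x)$ is positive on $(0,\tau_+)$.

Finally, take any sequence with $1\le k\le\tau_0n$. Every subsequence has a further subsequence along which $k/n$ converges.
If the limit is positive, eq.~\eqref{eq:uniform} follows from Theorem~\ref{thm:main}.
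If it is zero, it follows from eq.~\eqref{eq:sublinear} and the slope just computed.
This proves Theorem~\ref{thm:small}.

\end{document}
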